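# Low-dimensional couplings without Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the decomposition theorem of Spantini, Bigoni and Marzouk. The theorem states that a decomposition of the Markov network of a target measure yields a transport map that is a composition of two low-dimensional maps. It also predicts the Markov network that remains once the first map has been removed. The original proof relies on sparsity bounds for triangular maps, on a Jacobian formula for nonsmooth transformations, and on several results about graphical models. We need none of these. We construct the first map directly in low dimension and compute a single density by the substitution rule for image measures. The conclusions are then read from this density. The argument is self-contained and adds no hypotheses. The same rule reduces the companion theorems on filtering, smoothing and parameter estimation to one short induction.

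## 1. Introduction

A transport map turns samples from a simple reference measure into samples from a target measure, such as a Bayesian posterior [9]. In high dimensions, such a map is useful only if it has some structure. Spantini, Bigoni and Marzouk [13] showed that conditional independence in the target supplies this structure. Their central result is the decomposition theorem [13, Theorem 6.1]. (We use the numbering of the arXiv version.) If a clique separates the Markov network of the target into two parts, then some transport map factors as $L\circ R$, and each factor acts only on one part and the separator. The theorem also describes the graph of the intermediate measure, so that the construction can be repeated.

The proof in [13] builds $L$ and $R$ as Knothe–Rosenblatt (KR) rearrangements [7, 12] of the whole space, and must then show that they leave certain coordinates alone. This step uses an auxiliary lemma, which in turn uses the sparsity theorem of that paper. The intermediate density is computed with the Jacobian formula of Bogachev, Kolesnikov and Medvedev [4], which requires absolute continuity of the components of $L$. The graph-theoretic steps draw on three propositions of Lauritzen [8]. Later accounts [1, 2, 10] review or apply the link between Markov properties and triangular maps, but we know of no other proof of the decomposition theorem.

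The contribution of this paper is a proof that uses only Fubini's theorem, the substitution rule and one-dimensional distribution functions. It rests on three observations.

- Freezing the variables on one side of the separator shows that all admissible factorizations of the target differ only by a function of the separator.
- A rearrangement built on a subset of the coordinates, and extended by the identity, is low-dimensional by construction.
- A density taken relative to the image of the reference measure pulls back by composition, with no Jacobian.

These devices are individually familiar. Freezing variables is standard in proofs of the Hammersley–Clifford theorem [3]. Extension by the identity appears in [13, Section 7] and defines the lazy maps of [5]. Density ratios composed with a transport map underlie the layered construction of Cui and Dolgov [6]. The theorem, the choice of maps and the form of the intermediate density all belong to [13]. What we add is the direct derivation.

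Sections 2–4 set up notation, triangular maps and Markov networks. Section 5 states the decomposition theorem. Sections 6 and 7 treat the remaining theorems of [13], on state-space models and on sparsity; neither section is needed for Section 5. Section 8 compares the two proofs. Appendix A constructs the KR rearrangement, and Appendix B proves the theorems.

## 2. Notation

**Functions and sets.** All functions and maps are Borel. An *automorphism* of $\mathbb R^n$ is a Borel bijection with Borel inverse. We put $V=\{1,\dots,n\}$. For $C\subset V$, the symbols $x_C$ and $T^C$ denote the coordinates of a point $x$ and the components of a map $T$ indexed by $C$. A function of an empty set of variables is a constant.

**Measures and densities.** We identify a Lebesgue density with the measure that it defines, so identities between densities are meant almost everywhere (a.e.). The set of strictly positive probability densities on $\mathbb R^n$ is $\mathscr M_+(\mathbb R^n)$. For a product density $\eta=\prod_k\eta_k(x_k)$, we write $\eta_C=\prod_{k\in C}\eta_k$.

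The pushforward of a measure $\mu$ is $T_\sharp\mu=\mu\circ T^{-1}$. For an automorphism $T$, the pullback is $T^\sharp\mu=(T^{-1})_\sharp\mu$. If $h\ge0$, then $h\mu$ is the measure with density $h$ relative to $\mu$. For any map $T$ we have the substitution rule

$$
T_\sharp\big((h\circ T)\,\mu\big)=h\,T_\sharp\mu, \tag{2.1}
$$

since both sides give a set $E$ the mass $\int(\mathbf 1_Eh)\circ T\,d\mu$.

## 3. Triangular transport maps

Let $\sigma$ be a permutation of $V$. A map $T:\mathbb R^n\to\mathbb R^n$ is *$\sigma$-triangular* if each $T^{\sigma(k)}$ is a function of $x_{\sigma(1)},\dots,x_{\sigma(k)}$ alone. It is *increasing* if each $T^k$ is strictly increasing in $x_k$. An increasing $\sigma$-triangular map with $T_\sharp p=q$ is called a *$\sigma$-generalized KR rearrangement* from $p$ to $q$.

**Lemma 3.1 (Knothe, Rosenblatt).** *For all $p,q\in\mathscr M_+(\mathbb R^n)$ and every $\sigma$, there is an automorphism that is a $\sigma$-generalized KR rearrangement from $p$ to $q$.*

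We use no other property of these maps in the proof of the decomposition theorem. The classical construction is given in Appendix A. As in [13], statements about the variables on which a rearrangement depends refer to a version built from conditional distribution functions.

## 4. Markov networks

Let $G$ be an undirected graph on $V$. A density $\pi$ *factorizes* according to $G$ if

$$
\pi(z)\propto\prod_C\psi_C(z_C)\quad\text{a.e.},
$$

where $C$ runs over the maximal cliques of $G$ and the *potentials* $\psi_C$ are nonnegative and finite. A product over arbitrary cliques can be put in this form by assigning each factor to a maximal clique that contains its variables.

For disjoint $A,S,B\subset V$, the set $S$ *separates* $A$ from $B$ if every path between them meets $S$. The law of $Z$ is *globally Markov* for $G$ if $Z_A$ and $Z_B$ are independent given $Z_S$ whenever this happens. We need the global Markov property only in Section 7.

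## 5. Decomposability of transport maps

### 5.1 Preliminary notions

**Definition 5.1.** A map $M:\mathbb R^n\to\mathbb R^n$ is *low-dimensional with respect to* $C\subset V$ if $M^C(x)=x_C$ and the other components of $M$ do not depend on $x_C$.

**Definition 5.2.** A partition $(A,S,B)$ of $V$ is a *proper decomposition* of $G$ if $A$ and $B$ are nonempty and $S$ is a clique, possibly empty, that separates them.

### 5.2 Decomposition and graph sparsification

**Theorem 5.1 (Decomposition of transport maps; [13, Theorem 6.1]).** *Let $\eta,\pi\in\mathscr M_+(\mathbb R^n)$, with $\eta$ a product density. Suppose that $\pi$ factorizes according to a graph $G$ with a proper decomposition $(A,S,B)$.*

1. *The target can be written as*
$$
\pi(z)=\frac1{\mathfrak c}\,\psi_{A\cup S}(z_{A\cup S})\,\psi_{S\cup B}(z_{S\cup B}),
\qquad \psi_{A\cup S}>0,\quad \mathfrak c=\int\psi_{A\cup S}<\infty. \tag{5.1}
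$$

2. *Fix any factorization (5.1), and any permutation $\sigma$ that lists first $S$, then $A$, then $B$. There are an automorphism $L$ and a nonempty set of maps $\mathfrak R$ such that $(L\circ R)_\sharp\eta=\pi$ for every $R\in\mathfrak R$, with the following properties.*

   (a) *$L$ is a $\sigma$-generalized KR rearrangement from $\eta$ to $\psi_{A\cup S}\,\eta_B/\mathfrak c$, and it is low-dimensional with respect to $B$.*

   (b) *$L^\sharp\pi\in\mathscr M_+(\mathbb R^n)$, and $\mathfrak R$ consists of all maps that push $\eta$ to $L^\sharp\pi$ and are low-dimensional with respect to $A$.*

   (c) *If $Z'\sim L^\sharp\pi$, then $Z'_A$ has density $\eta_A$ and is independent of $Z'_{S\cup B}$.*

   (d) *$L^\sharp\pi$ factorizes according to the graph $G'$ obtained from $G$ in two steps. First, delete all edges with an endpoint in $A$. Second, for every maximal clique $C\subset S\cup B$ that meets $S$, make a clique of*
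$$
C\cup\{\sigma(1),\dots,\sigma(j_C)\},\qquad j_C=\max\{j:\sigma(j)\in C\cap S\}.
$$

The reason for the theorem is that $L$ accounts for the whole factor $\psi_{A\cup S}$. The remaining weight $h=\pi/(L_\sharp\eta)$ therefore ignores the variables in $A$. Since $S$ precedes $A$ in the ordering, $h\circ L$ ignores them too. By (2.1),

$$
L^\sharp\pi=(h\circ L)\,\eta .
$$

Parts (b), (c) and (d) describe the right-hand side: it is positive, it contains $\eta_A$ as a separate factor, and its other factors involve the predicted variables. Appendix B gives the complete proof.

## 6. Sequential inference on state-space models

Consider a state-space model with states $Z_k\in\mathbb R^n$, observations $Y_k=y_k$ and a static parameter $\Theta\in\mathbb R^d$. We allow $d=0$, which means that there is no parameter. Define

$$
\begin{aligned}
\ell_0(\theta,z_0,z_1)&=\pi_{\Theta,Z_0,Z_1}(\theta,z_0,z_1)\,\pi_{Y_0|Z_0,\Theta}(y_0|z_0,\theta)\,\pi_{Y_1|Z_1,\Theta}(y_1|z_1,\theta),\\
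\ell_k(\theta,z_k,z_{k+1})&=\pi_{Z_{k+1}|Z_k,\Theta}(z_{k+1}|z_k,\theta)\,\pi_{Y_{k+1}|Z_{k+1},\Theta}(y_{k+1}|z_{k+1},\theta),\qquad k\ge1 .
\end{aligned}
$$

Put $\gamma_k=\ell_0\cdots\ell_k$ and $e_k=\int\gamma_k$. Then $e_k$ is the evidence of the data $y_{0:k+1}$, and $\gamma_k/e_k$ is the posterior density of $(\Theta,Z_{0:k+1})$. As in [13], the $\ell_k$ are positive and the $e_k$ are finite. In this section, $\eta_\Theta$ and $\eta_0,\eta_1,\dots$ denote positive reference densities on $\mathbb R^d$ and $\mathbb R^n$, respectively.

We seek maps of the form

$$
M_k(\theta,x_k,x_{k+1})=\big(M_k^\Theta(\theta),\;M_k^0(\theta,x_k,x_{k+1}),\;M_k^1(\theta,x_{k+1})\big). \tag{6.1}
$$

Let $T_k$ be $M_k$ extended by the identity on the other states. Set $\mathfrak T_k=T_0\circ\dots\circ T_k$ and $\mathfrak T_k^\Theta=M_0^\Theta\circ\dots\circ M_k^\Theta$. We require, recursively, that $M_k$ push $\eta_\Theta\eta_k\eta_{k+1}$ to $w_k/\mathfrak c_k$, where $\mathfrak c_k=\int w_k$, $w_0=\ell_0$, and

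$$
w_k(\theta,x_k,x_{k+1})=\eta_\Theta(\theta)\,\eta_k(x_k)\,\ell_k\big(\mathfrak T^\Theta_{k-1}(\theta),\,M^1_{k-1}(\theta,x_k),\,x_{k+1}\big),\qquad k\ge1.
$$

**Theorem 6.1 (Smoothing and parameter estimation; [13, Theorems 7.1 and 7.2]).** *At each step $0<\mathfrak c_k<\infty$, and $M_k$ can be chosen as a generalized KR rearrangement. For any maps (6.1) that satisfy the recursion, and all $k\ge0$:*

1. *$\mathfrak T_k$ pushes $\eta_\Theta\eta_0\cdots\eta_{k+1}$ to the posterior $\gamma_k/e_k$.*
2. *The evidence is $e_k=\mathfrak c_0\cdots\mathfrak c_k$.*
3. *$(\mathfrak T_k^\Theta,M_k^1)$ pushes $\eta_\Theta\eta_{k+1}$ to the law of $(\Theta,Z_{k+1})$ given $y_{0:k+1}$.*
4. *If $d=0$, then $(M^1_{k-1}\circ M_k^0,\,M_k^1)$ pushes $\eta_k\eta_{k+1}$ to the law of $(Z_k,Z_{k+1})$ given $y_{0:k+1}$. Here $M^1_{-1}$ is the identity.*

The cases $d=0$ and $d>0$ are proved separately in [13], each with one induction for the normalizing constants and another for the posterior. Rule (2.1) applies to measures of any total mass, so a single induction gives both. It also shows that the maps need only be Borel, whereas [13, Corollary 7.1] asks that replacements for the KR maps be diffeomorphisms.

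## 7. Sparsity of triangular transport maps

The decomposition theorem no longer depends on the sparsity theorem, but we include the latter for completeness. Put $G^n=G$. For $k=n,\dots,1$, let $N_k$ be the neighborhood of $k$ in $G^k$, and obtain $G^{k-1}$ by making $N_k$ a clique and deleting $k$. Define recursively

$$
D_k=\{k\}\cup\bigcup_{i\in N_k}D_i .
$$

**Theorem 7.1 (Sparsity; [13, Theorem 5.1]).** *Let $\eta,\pi\in\mathscr M_+(\mathbb R^n)$, with $\eta$ a product density and $\pi$ globally Markov for $G$. There is a KR rearrangement $T$ from $\eta$ to $\pi$, for the natural ordering, such that for every $k$:*

1. *$(T^{-1})^k$ depends only on the variables in $\{k\}\cup N_k$.*
2. *$T^k$ depends only on the variables in $D_k$.*
3. *$\{k\}\cup N_k\subset D_k$.*

The statement in [13] lists the pairs $(j,k)$ for which dependence is excluded. For the inverse map, these are the pairs with $j<k$ and $j\notin N_k$. For the direct map, the recursion given there implies $j\notin D_k$, by induction on $k$. Our proof of this theorem follows the original, except that a path argument in the manner of Rose, Tarjan and Lueker [11] replaces the appeal to [8].

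## 8. Discussion

**Comparison of the proofs.** The table lists the ingredients of the two proofs of Theorem 5.1.

| Step | Proof in [13] | Present proof |
|---|---|---|
| Existence of (5.1) | Factorization implies the global Markov property [8, Prop. 3.8] | Normalize one factor |
| Clique structure of $\psi_{S\cup B}$ | [8, Prop. 3.16] | Freeze $z_A$ |
| Low dimensionality of $L$ and $R$ | [13, Lemma B.1], via the sparsity theorem, [8, Prop. 3.17] and a minimal counterexample | Holds by construction |
| Density of $L^\sharp\pi$ | Absolute continuity of KR components and the nonsmooth Jacobian formula [4] | Rule (2.1) |

Both proofs use the existence of the KR rearrangement, which is now the only lemma.

**Other maps.** Suppose that $L$ is any automorphism of the form $(L^A(x_A,x_S),L^S(x_S),x_B)$ with the pushforward prescribed in Part (a). The proofs of Parts (b) and (c) apply to it unchanged. Triangularity within $S$ matters only for the list of edges in Part (d).

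**The added edges.** Formula (B.4) below shows that new edges arise only from composing potentials with $L^S$. The choice $\psi_{A\cup S}=\eta_S\,\pi_{Z_A|Z_S}$ makes $L^S$ the identity, so that no new edges are needed. The map $L$ is then a conditional sampler of the kind reviewed in [1, Section 2.3]. This choice requires a normalized conditional density, which may be expensive to evaluate. It is therefore important that the theorem covers every factorization (5.1).

## Appendix A. Generalized Knothe–Rosenblatt rearrangement

**Proof of Lemma 3.1.** Relabel the coordinates so that $\sigma$ is the identity. Let $P_k(z_{1:k})=\int p\,dz_{k+1:n}$, so that $P_0=1$ and $P_n=p$. Define $p_k(z_k|z_{1:k-1})=P_k/P_{k-1}$. On the null set of $z_{1:k-1}$ where $P_{k-1}=\infty$, use the standard normal density instead. Every $p_k(\cdot\,|z_{1:k-1})$ is then positive with integral one, and $p=\prod_kp_k$ a.e. Set

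$$
F_p^k(z_{1:k})=\int_{-\infty}^{z_k}p_k(t|z_{1:k-1})\,dt. \tag{A.1}
$$

As a function of $z_k$, this is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$. We can therefore solve $F_p(z)=v$ one coordinate at a time. Hence $F_p:\mathbb R^n\to(0,1)^n$ is a bijection, and its inverse $Q$ is increasing and triangular. The map $F_p$ is Borel by Fubini's theorem. So is $Q$, by induction on $k$, because

$$
Q^k(v)\le t\iff v_k\le F_p^k\big(Q^{1:k-1}(v),t\big).
$$

Integrate $\prod_kp_k$ over the set $\{z:F_p^k(z_{1:k})\le v_k\text{ for all }k\}$, in the order $z_n,\dots,z_1$. The result is $v_n\cdots v_1$, so $F_p$ pushes $p$ to the uniform measure. The same holds for $q$, and $F_q^{-1}\circ F_p$ is the required map. $\square$

## Appendix B. Proofs of the main results

**Proof of Theorem 5.1.** Write points as $(a,s,b)$, according to the partition $(A,S,B)$. Since $\pi>0$, each potential is positive a.e., and we modify it on a null set to make it positive everywhere. Let $\mathcal C_B$ be the set of maximal cliques that meet $B$. No edge joins $A$ to $B$, so these cliques lie in $S\cup B$. Thus

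$$
\pi=f(a,s)\,g(s,b),\qquad g=\prod_{C\in\mathcal C_B}\psi_C, \tag{B.1}
$$

where $f>0$ collects the other potentials and the normalizing constant.

*Part 1.* Let $m(s)=\int g(s,b)\,db>0$. Since $\int fm\,da\,ds=1$, the function $m$ is finite a.e.; reset it to $1$ elsewhere. Take $\psi_{A\cup S}=fm$, $\psi_{S\cup B}=g/m$ and $\mathfrak c=1$.

*Part 2.* Now let (5.1) be any factorization, and let $\varphi=\psi_{A\cup S}/\mathfrak c$, a positive probability density. We have $\varphi\,\psi_{S\cup B}=fg$ a.e. By Fubini's theorem, there is a value $a=a_0$ at which this holds for a.e. $(s,b)$. So $\psi_{S\cup B}=ug$ a.e., where $u(s)=f(a_0,s)/\varphi(a_0,s)>0$, and

$$
\pi=\varphi(a,s)\,u(s)\,g(s,b). \tag{B.2}
$$

Apply Lemma 3.1 to $\eta_{A\cup S}$ and $\varphi$, with the coordinates ordered by $\sigma$, and extend the resulting map by the identity on $B$. Since $S$ comes first, we obtain an automorphism

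$$
L(a,s,b)=\big(L^A(a,s),\,L^S(s),\,b\big). \tag{B.3}
$$

It is increasing and $\sigma$-triangular, and $L_\sharp\eta=\varphi\,\eta_B$. This proves (a).

By (B.2), $\pi=h\,L_\sharp\eta$ with $h=ug/\eta_B$. Rule (2.1) gives $L^\sharp\pi=(h\circ L)\,\eta$. Since $L$ fixes $b$, the factor $\eta_B$ cancels:

$$
L^\sharp\pi=\eta_A(a)\,\rho(s,b),\qquad
\rho(s,b)=\eta_S(s)\;u\big(L^S(s)\big)\;g\big(L^S(s),b\big). \tag{B.4}
$$

The function $\rho$ is positive, and it integrates to one because $L^\sharp\pi$ and $\eta_A$ do. This proves (c) and shows that $L^\sharp\pi\in\mathscr M_+(\mathbb R^n)$.

Define $\mathfrak R$ as in (b). Lemma 3.1 gives a map $K$ that pushes $\eta_{S\cup B}$ to $\rho$, and $(a,s,b)\mapsto(a,K(s,b))$ belongs to $\mathfrak R$. Every $R\in\mathfrak R$ satisfies $(L\circ R)_\sharp\eta=L_\sharp L^\sharp\pi=\pi$. This proves (b) and the opening claim of Part 2.

For (d), we list the factors of (B.4), expanding $g$ by (B.1).

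- Each factor of $\eta_A$ involves one vertex.
- The factor $\eta_S\cdot(u\circ L^S)$ involves only the clique $S$.
- For $C\in\mathcal C_B$, the factor $\psi_C\circ L^C$ involves only $C$ if $C\subset B$. Otherwise it involves only $C\cup\{\sigma(1),\dots,\sigma(j_C)\}$, because $L$ fixes $b$ and is $\sigma$-triangular.

Each of these sets is a clique of $G'$. $\square$

**Proof of Theorem 6.1.** We prove the existence claim and Parts 1 and 2 together, by induction on $k$. Whenever $\mathfrak c_k$ is finite, $w_k/\mathfrak c_k$ is a positive probability density. Lemma 3.1, with the blocks ordered as $\theta,x_{k+1},x_k$, then supplies a map of the form (6.1). For $k=0$ the claims hold because $w_0=\gamma_0$.

Let $k\ge1$, and let $U$ be $\mathfrak T_{k-1}$ extended by the identity in $x_{k+1}$. By the induction hypothesis,

$$
U_\sharp(\eta_\Theta\eta_0\cdots\eta_k)=\gamma_{k-1}/e_{k-1},
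$$

where both sides carry Lebesgue measure in the last block. In $\mathfrak T_{k-1}$, the map $T_{k-1}$ acts first, and the other maps fix the $k$th state. The parameter and $k$th state components of $U$ are therefore $\mathfrak T^\Theta_{k-1}(\theta)$ and $M^1_{k-1}(\theta,x_k)$. Rule (2.1) with $h=\ell_k$ yields

$$
U_\sharp(\eta_0\cdots\eta_{k-1}\,w_k)=\gamma_k/e_{k-1}. \tag{B.5}
$$

Comparing total masses gives $\mathfrak c_k=e_k/e_{k-1}\in(0,\infty)$. This proves the existence claim and Part 2. By the definition of $M_k$, the map $T_k$ pushes $\eta_\Theta\eta_0\cdots\eta_{k+1}$ to $\eta_0\cdots\eta_{k-1}w_k/\mathfrak c_k$. Since $\mathfrak T_k=U\circ T_k$, Part 1 follows from (B.5), and the induction is complete.

The maps in Parts 3 and 4 are the components of $\mathfrak T_k$ that produce $(\Theta,Z_{k+1})$ and $(Z_k,Z_{k+1})$, respectively. Both parts follow from Part 1 by taking marginals. $\square$

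**Proof of Theorem 7.1.** Take a simple path in $G$ from $k$ to a vertex $i<k$. For $j=n,\dots,k+1$ in turn, delete $j$ from the path if it occurs. The result at each stage is a path in $G^{j-1}$, because the neighbors of $j$ have been joined. We end with a path in $G^k$, whose second vertex lies in $N_k$. Hence $N_k$ separates $k$ from $\{1,\dots,k-1\}\setminus N_k$ in $G$.

By the global Markov property, the conditional density of $z_k$ given $z_{1:k-1}$ under $\pi$ agrees a.e. with its conditional density given $z_{N_k}$. Use the latter in (A.1), with the same convention on null sets, and put $T=F_\pi^{-1}\circ F_\eta$. Since $F_\eta$ acts coordinatewise, $T^{-1}=F_\eta^{-1}\circ F_\pi$ satisfies Part 1.

The value $T^k(x)$ is found by solving $(T^{-1})^k(z)=x_k$ for $z_k$. It is thus a function of $x_k$ and $T^{N_k}(x)$, and Part 2 follows by induction. Part 3 holds because $i\in D_i$ for every $i$. $\square$
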